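# Analysis on the Effective Depth of Wide Batch Normalized Residual Networks at Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a batch normalized (BN) residual network, the gradient variance changes less and less from one block to the next. This suggests that the network is much shallower than it looks. We determine how shallow, for a fully connected network with $L$ blocks of $H$ layers, at Gaussian initialization, on a white Gaussian batch of fixed size $B\ge4$.

A *rewiring* is any computation that reuses the weight matrices in a fixed schedule of parallel stages, with at most $Q$ matrix–vector products per matrix and stage. When the width $n$ is at least $Q$ times a fixed power of $L$, we find the optimal mean squared error of every schedule with at most $L$ stages, up to a vanishing term. The number of stages needed for any fixed nontrivial accuracy is
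$$H\Big(c\log L-\frac{3c}{2(c-1)}\log\log L\Big)+O(1).$$
Here $c>1$ solves $c\log(e\chi/c)=1$, and $\chi>1$ is the gradient gain of one residual branch. If each matrix may be used in only $q$ stages, with $q$ fixed, the required depth has order $L^{(\chi-1)/(\chi-1+q)}$. For fixed $L$, schedule and $Q$, and $n\to\infty$, adding $o(n^2)$ bits of trained parameters does not lower the optimal error.

## 1. Introduction

Residual networks (resnets) with batch normalization can be trained with hundreds of layers (Ioffe and Szegedy, 2015; He et al., 2016). Each block adds a branch to its input,
$$X_l=X_{l-1}+f_l(X_{l-1}),\qquad l=1,\dots,L, \tag{1}$$
and each branch begins with BN. At initialization the variance of $X_l$ grows linearly in $l$, while that of the branch stays constant.

Panigrahi, Chen and Kuo (2018) examined the backward pass of this model. Under independence assumptions, they argued that block $l$ changes the gradient variance by a factor of about $l/(l-1)$. They used this to explain iterative estimation (Greff et al., 2017), in which early blocks build features and later blocks refine them. Experiments support a similar view: resnets behave like ensembles of short paths (Veit et al., 2016), and shallow wide resnets compete with deep thin ones (Zagoruyko and Komodakis, 2016).

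If later blocks only refine, they should not have to wait for each other. How many of the layers must really run in sequence, and does the gradient law determine that number?

We answer both questions for fully connected resnets at Gaussian initialization, on a white Gaussian batch, with polynomially large width. The competing network follows a fixed schedule and accesses the original weights through matrix–vector products, whose number is polynomially smaller than the width. It may do arbitrary computation between stages. We obtain three results.

1. **Optimal error.** A scalar recursion gives the best possible error of each schedule, with an explicit finite-width remainder (Theorem 1). For fixed depth and growing width, a limited amount of trained side information does not help (Theorem 2).
2. **Minimal depth.** The depth needed for any fixed nontrivial accuracy is determined up to an additive constant (Theorem 3). It depends on the layer only through its gradient gain. Parallel copies of the original blocks attain it.
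3. **Depth against width.** With a fixed number $q$ of copies of each block, the minimal depth is a power of $L$, and we find the exponent (Theorem 4). For $q=1$, one-layer branches and standard BN parameters, it tends to $1/\pi$ as the batch size grows. If copies may be allocated unevenly, $o(L)$ extra blocks already give logarithmic depth (Theorem 5).

Sec. 2 discusses earlier work. Sec. 3 treats a single layer, Sec. 4 computes the error of a rewired resnet, and Sec. 5 derives the depth laws. Sec. 6 concludes. The proofs are in Appendices A–G.

## 2. Review of Related Work

Polynomial gradient growth in BN resnets was derived, under various approximations, by Balduzzi et al. (2017), Taki (2017), Panigrahi et al. (2018) and Labatie (2019). De and Smith (2020) showed that BN makes late blocks close to the identity. Yang et al. (2019) computed the mean-field gradient gain of a BN layer, which is our constant $\alpha$.

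Veit et al. (2016) measured effective depth by the lengths of the paths that carry the gradient. Dherin and Munn (2025) develop the path expansion further. Such expansions describe one representation of the network and do not exclude a shallower one.

Song et al. (2021) evaluate networks in parallel by Jacobi and Gauss–Seidel iterations, and our upper bounds use schemes of this type. Gonzalez et al. (2025) relate the speed of parallel Newton methods, which use full Jacobians, to Lyapunov exponents. Lower bounds on parallel rounds are known in optimization for specially designed instances (Bubeck et al., 2019). We know of no earlier matching bounds for a standard random resnet.

Our proofs borrow several ideas. Gaussian conditioning is used as in Bolthausen (2014). The optimality of posterior-mean queries parallels the results of Celentano et al. (2020) and Montanari and Wu (2022) for first-order estimation. A layer's correlation map is a probability generating function (Daniely et al., 2016), which links deep kernels to branching processes (Liang and Tran-Bach, 2022). Our depth formula has the same form as the height of a random binary search tree (Devroye, 1986; Reed, 2003), and we derive it from a theorem of Aïdékon (2013). Theorem 2 uses the multi-instance method from cryptography (see Chung et al., 2020).

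## 3. Correlation Propagation Through A Layer

### 3.1 Cascaded BN/ReLU/Linear Layer

Fix a batch size $B\ge4$ and put $d=B-1$. A batch is a matrix with $n$ rows, one per channel. Let $P$ subtract the batch mean from a row, and let $\mathrm{BN}(x)=\sqrt B\,Px/|Px|$. All layers share a scale $\gamma>0$ and a shift $\beta>-\gamma\sqrt d$. The standard choice is $\gamma=1$, $\beta=0$.

Every BN discards the batch mean, so we keep only centered rows and identify the range of $P$ with $\mathbb R^d$. A layer is then
$$X\mapsto W\psi(X),\qquad \psi(x)=\nu^{-1}P\max(\gamma\,\mathrm{BN}(x)+\beta,0),\qquad\psi(0)=0,$$
where $\psi$ acts on each row. The entries of $W\in\mathbb R^{n\times n}$ are independent $N(0,1/n)$. The constant $\nu$, which amounts to a choice of weight variance, is fixed by $\mathbb E|\psi(g)|^2=d$ for $g\sim N(0,I_d)$.

A branch has $H$ layers. Throughout, $\|\cdot\|$ is the Frobenius norm. Unless stated otherwise, $C$ denotes a constant that depends only on $B,H,\gamma,\beta$ and may change from line to line.

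**Lemma 1.**

(a) $|\psi|\le C$, and $|\psi(x)-\psi(y)|\le C\min(1,|x-y|/|y|)$ for $y\ne0$.

(b) $\mathbb E\psi(g)=0$. If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $rI_d$, then $\mathbb E\,\psi(g)\psi(g')^T=\kappa(r)I_d$. Here $\kappa$ is a probability generating function with $\kappa(0)=0$.

(c) $\alpha:=\kappa'(1)=\mathbb E\|\nabla\psi(g)\|^2/d$ lies in $(1,\infty)$.

(d) Let $K$ be the $H$-fold composition of $\kappa$, and put
$$\chi=\alpha^H,\qquad F(u)=1-K(1-u).$$
Then $F$ is increasing and concave, and $F(u)>u$ on $(0,1)$. For some $\omega>0$,
$$\chi u-Cu^{1+\omega}\le F(u)\le\chi u. \tag{2}$$
A variable $N\ge1$ with generating function $K$ satisfies $\mathbb E N\log^2N<\infty$.

Appendix A gives the proof. It also shows that, for $\beta=0$,
$$\alpha=\frac1{d-2}\left(\frac{d+J'(-1/d)}{1-J(-1/d)}-1\right),\qquad J(r)=\frac{\sqrt{1-r^2}+(\pi-\arccos r)r}{\pi}. \tag{3}$$
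This is the rate in Theorem 3.10 of Yang et al. (2019). It tends to $\pi/(\pi-1)$ as $B\to\infty$.

### 3.2 Discussion

By Lemma 1(c), $\alpha$ is the mean squared gain of the layer's Jacobian. We therefore call $\chi$ the gradient gain of a branch. In the usual mean-field calculation, block $l$ multiplies the gradient variance by $1+\chi/l$. The factor $l/(l-1)$ corresponds to the approximation $\chi\approx1$. Our proofs do not use this calculation.

## 4. Error Propagation Through A Rewired Resnet

### 4.1 Resnet and Rewirings

In (1), each $f_l$ consists of $H$ layers with independent weights. The input $X_0\in\mathbb R^{n\times d}$ has independent $N(0,1)$ entries and is independent of the weights.

Call layer $h$ of block $l$ the *site* $s=(l,h)$, and order the sites lexicographically. Add an input site $0$ and an output site $*$. Their parents are
$$\mathrm{pa}(l,1)=\{0\}\cup\{(j,H):j<l\},\qquad \mathrm{pa}(l,h)=\{(l,h-1)\}\quad(h>1),$$
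and $\mathrm{pa}(*)=\{0\}\cup\{(j,H):j\le L\}$. The network then reads
$$O_0=X_0,\qquad Z_s=\sum_{i\in\mathrm{pa}(s)}O_i,\qquad O_s=W_s\psi(Z_s),\qquad X_L=Z_*.$$

A *schedule* $\mathcal T$ of depth $k\ge1$ assigns a deterministic set $T_s\subseteq\{1,\dots,k\}$ to each weight matrix. A *rewiring* with this schedule and *fan-out* $Q\ge d$ runs in $k$ stages. In stage $t$, it multiplies each $W_s$ with $t\in T_s$ by at most $Q$ vectors. These are arbitrary measurable functions of $X_0$, the products from earlier stages, and independent randomness. After stage $k$ it outputs any function $\hat X$ of what it has seen. Its error is
$$\mathrm{Err}=\frac{\mathbb E\|\hat X-X_L\|^2}{nd(L+1)}.$$
At the widths considered below, the output $\hat X=0$ has error close to $1$.

Our upper bounds use a concrete family. A *folded resnet* partitions the blocks into consecutive groups $I$ and gives each group $p_I\ge1$ passes. If $Y$ enters group $I$, it computes
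$$Y_j^{(0)}=0,\qquad Y_j^{(r)}=f_j\Big(Y+\sum_{i\in I,\ i<j}Y_i^{(r-1)}\Big),\qquad j\in I,\quad 1\le r\le p_I,$$
and passes on $Y+\sum_{j\in I}Y_j^{(p_I)}$. The blocks of a pass run in parallel, in $H$ stages. The depth is $H\sum_Ip_I$, and the number of block copies is $\sum_Ip_I|I|$. When every $p_I=1$, this is an ordinary resnet with fewer and wider blocks, built from the same parameters.

### 4.2 Variance Analysis

We track the fraction $w_s(t)$ of the variance of $O_s$ that can be known after stage $t$. For $0\le t\le k$, set $w_0(t)=1$ and
$$\rho_s(t)=\frac1{|\mathrm{pa}(s)|}\sum_{i\in\mathrm{pa}(s)}w_i(t),\qquad w_s(t)=\kappa\big(\rho_s(\tau-1)\big). \tag{4}$$
Here $\tau$ is the last element of $T_s$ not exceeding $t$. If there is none, $w_s(t)=0$. By induction over the sites, these functions are nondecreasing in $t$ and take values in $[0,1]$. Define
$$u(\mathcal T)=1-\rho_*(k).$$

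**Theorem 1.** There is a constant $C$ such that, whenever $\Delta:=(2Lk)^C(Q/n)^{1/4}\le1$, the following hold.

(i) Every rewiring with schedule $\mathcal T$ and fan-out $Q$ has $\mathrm{Err}\ge u(\mathcal T)-\Delta$.

(ii) Some such rewiring has $\mathrm{Err}\le u(\mathcal T)+\Delta$.

(iii) A folded resnet with schedule $\mathcal T$ has $\mathrm{Err}\le2u(\mathcal T)+\Delta$.

The proof is in Appendices B and C. One might hope to repair a rewiring by training extra parameters. The next result, proved in Appendix D, limits this.

**Theorem 2.** Fix $L$, $\mathcal T$ and $\varepsilon>0$. There is $\delta>0$ such that the following holds for all large $n$. Fix a family of at most $2^b$ rewirings with schedule $\mathcal T$ and fan-out $Q$, where $(b+n)Q\le\delta n^2$. Select one of them as an arbitrary measurable function of the weights, before $X_0$ is drawn. Then $\mathrm{Err}\ge u(\mathcal T)-\varepsilon$.

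### 4.3 Discussion

The optimal rewiring feeds each matrix, in effect, the conditional mean of its true input. What is still unknown about that input is spread independently over the $n$ channels, so a few extra products capture almost none of it. Some bound on $Q$ is necessary, since $Q=n$ reveals all weights in one stage.

For fixed $Q$, Theorem 2 covers any trained addition that can be stored in $o(n^2)$ bits. Examples at fixed precision are retrained BN parameters, weight corrections of rank $o(n)$, and small distilled side networks.

## 5. Depth vs Width in Resnet

In this section we assume $n\ge QL^{C_0}$, where $C_0=C_0(B,H,\gamma,\beta)$ is large enough that $\Delta\to0$ uniformly for $k\le L$ as $L\to\infty$.

### 5.1 Unrestricted Reuse of Blocks

Let $c$ be the unique solution in $(1,\infty)$ of $\log(c/\chi)=1-1/c$. Put
$$D(L)=c\log L-\frac{3c}{2(c-1)}\log\log L.$$

**Theorem 3.** For every $\varepsilon\in(0,1)$ there is a constant $A$ such that, for all large $L$ and $n\ge QL^{C_0}$:

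(i) every rewiring of depth at most $HD(L)-A$ has $\mathrm{Err}\ge1-\varepsilon$;

(ii) the folded resnet with one group and $\lceil D(L)+A\rceil$ passes has $\mathrm{Err}\le\varepsilon$.

Thus the best error falls from nearly $1$ to nearly $0$ within a number of stages that does not grow with $L$. Appendix E gives the proof.

### 5.2 Limited Reuse of Blocks

**Theorem 4.** Fix an integer $q\ge1$ and $\varepsilon\in(0,1)$, and let
$$\theta_q=\frac{\chi-1}{\chi-1+q}.$$
There is a constant $A$ such that, for all large $L$ and $n\ge QL^{C_0}$:

(i) every rewiring with all $|T_s|\le q$ and depth at most $A^{-1}L^{\theta_q}$ has $\mathrm{Err}\ge1-\varepsilon$;

(ii) some folded resnet with $q$ copies of each block and depth at most $AL^{\theta_q}$ has $\mathrm{Err}\le\varepsilon$.

**Theorem 5.** Fix $\varepsilon\in(0,1)$. For all large $L$ and $n\ge dL^{C_0}$, some folded resnet with at most $(1+\varepsilon)L$ block copies and depth at most $(1+\varepsilon)Hc\log L$ has $\mathrm{Err}\le\varepsilon$.

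The lower bound is proved in Appendix F and the upper bounds in Appendix G.

### 5.3 Discussion

Table 1 lists the constants.

| Layers per branch $H$ | Gradient gain $\chi$ | Depth constant $c$ | Exponent $\theta_1$ |
|---|---|---|---|
| 1 | 1.467 | 2.78 | $1/\pi\approx0.318$ |
| 2 | 2.152 | 4.74 | 0.535 |
| 3 | 3.157 | 7.51 | 0.683 |

*Table 1: Limits of the constants as $B\to\infty$, for $\beta=0$.*

First, path counting underestimates the depth. In the mean-field calculation, paths through $p$ branches contribute the coefficient of $z^p$ in $\prod_l(1+\chi z/l)$ to the gradient variance. These coefficients concentrate near $p=\chi\log L$. The required number of passes is about $c\log L$, and $c>\chi$.

Second, the gap between $\chi$ and $1$ matters. The exponent $\theta_1=1-1/\chi$ would vanish at $\chi=1$. Since $\chi>1$, merging blocks without copying them cannot reach logarithmic depth.

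Third, the constructions make iterative estimation quantitative. In Theorem 4 with $q=1$, the first $\Theta(L^{\theta_1})$ blocks run in sequence, and the later ones are merged into ever larger groups. In Theorem 5, only the first $o(L)$ blocks are copied.

## 6. Conclusion and Future Work

For wide, fully connected BN resnets at initialization on a white Gaussian batch, the gradient gain determines how shallow a rewiring can be. We found this depth up to an additive constant with unrestricted reuse, and up to a constant factor with limited reuse.

The results do not cover trained target networks, correlated batches, convolutions, several scales, or a student whose weights are all retrained. The width exponent $C_0$ is not optimized. A natural next question is whether the measured gradient profile of a trained resnet predicts its rewiring depth in the same way.

## Appendix A

We prove Lemma 1 and (3).

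**(a)** The map $\psi$ is a Lipschitz function of $x/|x|$, and $\big|x/|x|-y/|y|\big|\le2|x-y|/|y|$.

**(b)** The map $\psi$ commutes with permutations of the batch. A centered vector that is permutation invariant is zero, and an invariant matrix on the centered subspace is scalar. Taking traces in the Hermite expansion gives $\kappa(r)=\sum_{j\ge1}a_jr^j$. Here $da_j\ge0$ is the squared norm of the degree-$j$ part of $\psi$, so $\sum_j a_j=1$.

**(c)** We have $\|\nabla\psi(x)\|\le C/|x|$ almost everywhere. Since $d\ge3$, $\psi$ belongs to the Gaussian Sobolev space and $\mathbb E\|\nabla\psi(g)\|^{5/2}<\infty$. The Hermite expansion gives
$$\kappa'(r)=\frac1d\mathbb E\langle\nabla\psi(g),\nabla\psi(g')\rangle,\qquad \alpha-\kappa'(r)=\frac1{2d}\mathbb E\|\nabla\psi(g)-\nabla\psi(g')\|^2.$$
A bounded nonzero map is not linear, so $a_1<1$ and $\alpha>1$.

**(d)** Let $z=(1-r)^{1/8}$ be small. Consider the event that $|g|\ge z$, $|g-g'|\le z^3$, and every coordinate of $\gamma\,\mathrm{BN}(g)+\beta$ has modulus at least $z$. These coordinates have bounded densities for $d\ge3$, so the event fails with probability at most $Cz$.

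On the event, no ReLU switches along the segment from $g$ to $g'$, and the second derivatives of $\psi$ there are at most $Cz^{-2}$. The two gradients thus differ by at most $Cz$. Hölder's inequality on the complement now gives $\alpha-\kappa'(r)\le C(1-r)^\omega$ for some $\omega>0$.

By the chain rule, $\chi-K'(r)\le C(1-r)^\omega$. Integration gives (2). The other properties of $F$ hold because $K$ is increasing and strictly convex, with $K(0)=0$ and $K(1)=1$. Finally, $\chi-K'(r)=\mathbb EN(1-r^{N-1})$. Taking $r=1-1/j$ yields $\mathbb E[N;N>j]\le Cj^{-\omega}$, so $\mathbb EN\log^2N<\infty$.

**Formula (3).** Let $f(x)=P\max(x,0)$ on the centered subspace. The batch coordinates of $g$ have variance $d/B$ and correlation $r_0=-1/d$. The bivariate Gaussian formulas for the ReLU and its derivative give
$$\mathbb E|f(g)|^2=\frac{d^2(1-J(r_0))}{2B},\qquad \mathbb E\|\nabla f(g)\|^2=\frac{d(d+J'(r_0))}{2B}.$$
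By homogeneity, $\|\nabla(f/|x|)\|^2=(\|\nabla f\|^2-|f|^2/|x|^2)/|x|^2$. The length and direction of $g$ are independent, with $\mathbb E|g|^2=d$ and $\mathbb E|g|^{-2}=1/(d-2)$. Since $\psi$ is proportional to $f/|x|$, (3) follows. ∎

## Appendix B

We prove Theorem 1(i) and (ii). We couple the resnet to an exactly Gaussian reference, of which the rewiring sees a prescribed part.

### Revealing directions

We keep a record, which initially contains $X_0$ and the auxiliary randomness. Let $D$ be a matrix with $n$ rows, determined by the record. Let $\Pi$ project onto the directions already used at site $s$. To *reveal* $D$ at $s$, choose $R$ with orthonormal columns, orthogonal to the range of $\Pi$, such that
$$(I-\Pi)D=R\,\big(D^T(I-\Pi)D\big)^{1/2}.$$
In the singular case, complete $R$ by a fixed measurable rule depending on $D$ and $\Pi$. Add the block $\sqrt n\,W_sR$ to the record. The product $W_sD$ is then determined by the record.

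Given the record, the restrictions of the weights to their unused directions are independent Gaussian matrices. This follows by induction, since a Gaussian matrix has independent restrictions to orthogonal subspaces. Hence **each recorded block is standard Gaussian and independent of the preceding record**.

Let $\mathbf G$ consist of $X_0$ and all recorded blocks, side by side. The order and sizes of the blocks will be deterministic. Thus $\mathbf G$ is a standard Gaussian $n\times m$ matrix. We will have $m\le CLkQ$, and $\Delta\le1$ ensures $m\le n$.

### A uniform stability bound

**Lemma 2.** Let $M_0\in\mathbb R^{m\times d}$ be deterministic, with $M_0^TM_0=vI_d$ and $v>0$. There is a variable $\xi\ge0$ with $\mathbb E\xi\le C\sqrt{m/n}$ such that, simultaneously for all $M\in\mathbb R^{m\times d}$,
$$\frac1n\|\psi(\mathbf G(M_0+M))-\psi(\mathbf GM_0)\|^2\le\frac{C\|M\|^2}{v}+\xi.$$

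*Proof.* Let $g$ be a row of $\mathbf G$, let $y=M_0^Tg$, and let $\mu_j$ be the columns of $M$. By Lemma 1(a), the row's squared error is at most
$$C\sum_j\min\Big(1,\frac{(\mu_j\cdot g)^2}{|y|^2}\Big)=C\sum_j\sum_\pm\int_0^1\mathbf 1\{\pm\mu_j\cdot g>\sqrt z\,|y|\}\,dz.$$
These events are halfspaces in $(g,|y|)\in\mathbb R^{m+1}$. For a class of VC dimension $O(m)$, the expected uniform deviation of empirical frequencies from probabilities is $O(\sqrt{m/n})$ (Vershynin, 2018, Theorem 8.3.23). This supplies $\xi$.

To bound the mean, split $\mu_j$ into its part in the range of $M_0$ and its orthogonal part. Then
$$\mathbb E\frac{(\mu_j\cdot g)^2}{|y|^2}\le\frac{|\mu_j^\parallel|^2}{v}+\frac{|\mu_j^\perp|^2}{v(d-2)}\le\frac{|\mu_j|^2}v.\qquad∎$$

### The Gaussian reference

Put $\sigma_{s,t}^2=w_s(t)-w_s(t-1)$ for $t\in T_s$, and $\sigma_{s,\infty}^2=1-w_s(k)$. These numbers sum to $1$. To each $t\in T_s\cup\{\infty\}$ we will attach a recorded $n\times d$ block $G_{s,t}$. Define
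$$\bar O_0(t)=X_0,\qquad \bar O_s(t)=\sum_{\tau\le t}\sigma_{s,\tau}G_{s,\tau},\qquad \bar Z_s(t)=\sum_{i\in\mathrm{pa}(s)}\bar O_i(t).$$
We omit the argument when $t=\infty$. For $0\le t\le k$, obtain $A_s(t)$ by applying
$$z\mapsto\mathbb E\,\psi\Big(z+\sqrt{|\mathrm{pa}(s)|(1-\rho_s(t))}\,g\Big)$$
to each row of $\bar Z_s(t)$. Put $A_s(\infty)=\psi(\bar Z_s)$.

For $t\in T_s\cup\{\infty\}$, let $t^-$ be the preceding element of $T_s$, and set
$$D_{s,t}=A_s(t-1)-A_s(t^--1).$$
Here $\infty-1=\infty$, and the second term is absent if $t$ has no predecessor. Thus $\sum_tD_{s,t}=\psi(\bar Z_s)$.

We reveal in the following order.

1. For $t=1,\dots,k$ and each $s$ with $t\in T_s$, reveal $D_{s,t}$. Then reveal the rewiring's vectors for this site and stage, padded with zeros to $Q$ columns.
2. For the sites in order, reveal $D_{s,\infty}$.
3. For the sites in order, reveal the true features $\psi(Z_s)$.

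Each matrix is determined by the record when it is needed. Let $R_{s,t}$ be the frame used for $D_{s,t}$, and let $G_{s,t}=\sqrt n\,W_sR_{s,t}$. Let $\mathcal F_t$ be the record after stage $t$. Then $A_s(t)=\mathbb E[\psi(\bar Z_s)\mid\mathcal F_t]$.

### The reference nearly solves the network equations

Write $D=D_{s,t}$, $R=R_{s,t}$ and $\sigma=\sigma_{s,t}$. Let $\Pi$ be the projection in force when $D$ is revealed.

If $t$ has no predecessor, then $\Pi=0$. Otherwise $\Pi$ is $\mathcal F_{t^--1}$-measurable, because its last directions were chosen at the start of stage $t^-$. Given $\mathcal F_{t^--1}$, the rows of $D$ are independent, centered and bounded. In both cases, $\mathbb E\|\Pi D\|^2\le Cm$.

Two conditionally independent copies of a row of $\bar Z_s$, given $\bar Z_s(t)$, have correlation $\rho_s(t)$. By Lemma 1(b), a row of $A_s(t)$ therefore has second moment $\kappa(\rho_s(t))I_d$. By (4) and the orthogonality of martingale increments, a row of $D$ has second moment $\sigma^2I_d$. Unconditionally these rows are i.i.d., so
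$$\mathbb E\|D^TD-n\sigma^2I_d\|_1\le C\sqrt n,$$
where $\|\cdot\|_1$ is the trace norm. Applying $(\sqrt x-\sqrt y)^2\le|x-y|$ to the eigenvalues of $D^T(I-\Pi)D$ gives
$$\|D-\sigma\sqrt n\,R\|^2\le2\|\Pi D\|^2+\|D^TD-n\sigma^2I_d\|_1. \tag{5}$$

Let $V_s=\sqrt n\sum_t\sigma_{s,t}R_{s,t}$. Then $W_sV_s=\bar O_s$ and $\|V_s\|^2=nd$. Summing over at most $k+1$ values of $t$, we obtain
$$\frac1n\mathbb E\|\psi(\bar Z_s)-V_s\|^2\le C\zeta,\qquad\zeta:=k^2\sqrt{m/n}. \tag{6}$$

### The reference is close to the network

Put $\eta_s=\|\psi(Z_s)-V_s\|^2/n\le C$ and $\eta_0=0$. We have $O_s-\bar O_s=W_s(\psi(Z_s)-V_s)$, and the columns of $\psi(Z_s)-V_s$ lie in the span of the directions used at $s$. Different sites occupy disjoint columns of $\mathbf G$. Hence
$$Z_s-\bar Z_s=\mathbf GM\quad\text{for some }M\text{ with}\quad\|M\|^2=\sum_{i\in\mathrm{pa}(s)}\eta_i. \tag{7}$$
Also $\bar Z_s=\mathbf GM_0$, with $M_0$ deterministic and $M_0^TM_0=|\mathrm{pa}(s)|I_d$. Lemma 2 and (6) give
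$$\mathbb E\eta_s\le\frac{C}{|\mathrm{pa}(s)|}\sum_{i\in\mathrm{pa}(s)}\mathbb E\eta_i+C\zeta.$$
Applying this $H$ times, we find that $b_l=\mathbb E\eta_{(l,H)}$ satisfies, for a constant $C_1$,
$$b_l\le C_1\max_{0\le j<l}\frac{b_1+\dots+b_j}{j+1}+C_1\zeta. \tag{8}$$
Since $\sum_{i\le j}i^r\le(j+1)^{r+1}/(r+1)$, induction gives $b_l\le2C_1\zeta\,l^{2C_1}$.

The Gaussian bound $\mathbb P(\|\mathbf G\|_{\rm op}>2\sqrt n+z)\le e^{-z^2/2}$ implies $\mathbb E(\|\mathbf G\|_{\rm op}^2-9n)_+\le C$. By (7) and the boundedness of $\eta_s$,
$$\frac{\mathbb E\|X_L-\bar Z_*\|^2}{nd(L+1)}\le CL^{2C_1}\zeta\le(\Delta/8)^2, \tag{9}$$
provided the exponent in $\Delta$ is large enough.

### Conclusion

The output $\hat X$ and the matrix $\bar Z_*(k)$ are $\mathcal F_k$-measurable. The difference $\bar Z_*-\bar Z_*(k)$ is independent of $\mathcal F_k$ and has independent $N(0,(L+1)u(\mathcal T))$ entries. Therefore
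$$\mathbb E\|\hat X-\bar Z_*\|^2\ge nd(L+1)u(\mathcal T).$$
With (9), the triangle inequality gives $\sqrt{\mathrm{Err}}\ge\sqrt{u(\mathcal T)}-\Delta/8$, which implies (i).

For (ii), omit the rewiring's vectors from step 1. That step is then itself a rewiring with fan-out $d$. Its output $\bar Z_*(k)$ satisfies $\sqrt{\mathrm{Err}}\le\sqrt{u(\mathcal T)}+\Delta/8$. ∎

## Appendix C

We prove Theorem 1(iii). Each site has one copy $r$ for every pass of its group. We treat the site of the original network as one more copy, $r=\infty$. The parents of a copy of $(l,1)$ are the input and one copy of each $(j,H)$ with $j\le j_0$, for some $j_0<l$. We have $j_0=l-1$ except possibly in the first pass of a group.

We build Gaussian references for all copies, taking the sites in order. Let $\bar Z_s^r$ be the sum of the reference outputs of the parents of copy $r$. Let $\Psi$ consist of the matrices $\psi(\bar Z_s^r)$, side by side.

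Inductively, the $\bar Z_s^r$ have i.i.d. jointly Gaussian rows with scalar cross-covariances. So the rows of $\Psi$ are i.i.d. with second moment $\Sigma_s\otimes I_d$, where $\Sigma_s(r,r')$ is $\kappa$ of the correlation between $\bar Z_s^r$ and $\bar Z_s^{r'}$.

Reveal $\Psi$ at $s$, with frame $R$, and define
$$[V_s^r]_r=\sqrt n\,R\,(\Sigma_s\otimes I_d)^{1/2},\qquad\bar O_s^r=W_sV_s^r.$$
This continues the induction. Then reveal the true features of all copies of $s$.

For positive semidefinite matrices, $\|A^{1/2}-A'^{1/2}\|^2\le\|A-A'\|_1$ (Powers and Størmer, 1970). Hence
$$\frac1n\mathbb E\|\Psi-[V_s^r]_r\|^2\le\mathbb E\|\Psi^T\Psi/n-\Sigma_s\otimes I_d\|_1\le Ck^2/\sqrt n.$$
So (6) holds for every copy. The parents of a copy belong to distinct sites, so (7) holds as well. Inequality (8) holds with $b_l$ maximized over the copies. Consequently (9) holds for both the folded and the original output, each with its own reference.

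We claim that $\Sigma_s(r,\infty)\ge w_s(t)$ when copy $r$ runs in stage $t$. For $s=(l,h)$ with $h>1$, this follows from the claim for $(l,h-1)$. For $s=(l,1)$, the blocks $j_0<j<l$ have not yet run, so $w_{(j,H)}(t-1)=0$ for them. By induction, the covariance of the two reference inputs is at least $l\rho_s(t-1)$. Their variances are $j_0+1\le l$ and $l$. Their correlation is thus at least $\rho_s(t-1)$, which proves the claim.

Let $r_j$ be the last pass of block $j$. The two reference outputs have mean squared distance
$$2nd\sum_{j\le L}\big(1-\Sigma_{(j,H)}(r_j,\infty)\big)\le2nd(L+1)u(\mathcal T).$$
Therefore $\sqrt{\mathrm{Err}}\le\sqrt{2u(\mathcal T)}+\Delta/4$, which implies (iii). ∎

## Appendix D

We prove Theorem 2. Constants here may also depend on $L,\mathcal T,\varepsilon$. Write $u=u(\mathcal T)$ and assume $u>\varepsilon$.

Fix one rewiring from the family. Run the construction of Appendix B on $N_0=\lfloor\delta_1n/(CQ)\rfloor$ independent batches in succession, with fresh auxiliary randomness, and never reset the record. For suitable $C$, at most $\delta_1n$ directions are used at each site. The small constant $\delta_1$ is chosen below.

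Call a run a *success* if
$$\|\hat X-X_L\|^2\le(u-\varepsilon/2)\,nd(L+1) \tag{10}$$
and every $W_s$ has operator norm at most $3$ on the span of the directions used by the end of that run. Success is determined by the record. We claim that, given the earlier runs, its probability is at most $e^{-\delta_2n}$ for some $\delta_2>0$.

As before, each $D=D_{s,t}$ has independent, centered, bounded rows, conditionally on a record that determines $\Pi$. If $t$ has no predecessor, condition on the earlier runs and use $\mathbb E\psi(g)=0$. Hoeffding's inequality and a $1/2$-net of the unit sphere in the range of $\Pi$ give, for $\mu>0$,
$$\mathbb P(\|\Pi D\|^2>\mu n)\le d\,5^{\delta_1n}e^{-\mu n/C}.$$
This is exponentially small if $\delta_1$ is small in terms of $\mu$.

Fix numbers $z_s\in(0,1)$. By Hoeffding's inequality again, outside an event of exponentially small probability, $\|D^TD-n\sigma^2I_d\|_1\le\mu n$ and at most $Cz_sn$ rows of $\bar Z_s$ are shorter than $z_s$. On a success, $\|O_i-\bar O_i\|^2\le9n\eta_i$. Lemma 1(a) and (5) then give
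$$\eta_s\le Cz_s^{-2}\max_{i<s}\eta_i+Cz_s+C\mu.$$
Choose the $z_s$ from the last site to the first, then $\mu$, and then $\delta_1$. This makes every $\eta_s$, and hence $\|X_L-\bar Z_*\|^2/n$, as small as we wish.

Outside the exceptional events, success thus implies
$$\|\hat X-\bar Z_*\|^2\le(u-\varepsilon/4)\,nd(L+1).$$
Given $\mathcal F_k$, the matrix $\bar Z_*$ is isotropic Gaussian with entry variance $(L+1)u$. Among balls of a given radius, the one centered at its mean is most likely. A chi-square tail bound now proves the claim.

Let $\pi(W)$ be the probability of (10) for the selected rewiring, given the weights. Let $\mathcal W$ be the event that all $\|W_s\|_{\rm op}\le3$. Given the weights, the events (10) of the different runs are independent. A union bound over the family gives
$$\mathbb E[\pi(W)^{N_0};\mathcal W]\le2^be^{-\delta_2nN_0}.$$
By Jensen's inequality, $\mathbb E[\pi(W);\mathcal W]\le2^{b/N_0}e^{-\delta_2n}$. For small $\delta$, the condition $(b+n)Q\le\delta n^2$ ensures $N_0\ge1$ and makes this bound at most $e^{-\delta_2n/2}$. Since $\mathbb P(\mathcal W^c)\le HLe^{-n/2}$, the probability of (10) tends to zero. Hence $\mathrm{Err}\ge u-\varepsilon$ for large $n$. ∎

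## Appendix E

We prove Theorem 3. For integers $x\ge1$, define
$$h_0(x)=1,\qquad h_p(x)=\frac1x\sum_{y=1}^{x-1}F(h_{p-1}(y)).$$
Every rewiring of depth $k$ obeys the full schedule $T_s=\{1,\dots,k\}$. For that schedule, (4) gives $w_{(l,H)}(t)=K(\rho_{(l,1)}(t-H))$ when $t\ge H$, and $0$ otherwise. Hence $u=h_{\lfloor k/H\rfloor+1}(L+1)$. Likewise, one group with $p$ passes has $u=h_{p+1}(L+1)$.

By Theorem 1, it suffices to show that $h_p(L+1)$ falls from nearly $1$ to nearly $0$ at $p=D(L)+O(1)$.

### A branching random walk

Start with one individual of label $x$ at position $0$. An individual of label $y$ draws $U$ uniformly from $(0,1)$ and, independently, a number $N\ge1$ with generating function $K$. It has $N$ children, all with label $\lfloor yU\rfloor$ and all displaced by $-\log U$.

Conditioning on the first step shows that $h_p(x)$ is the probability that generation $p$ contains a positive label. In particular, $h_p(x)$ is nonincreasing in $p$.

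Along a line of descent with positions $S_0,\dots,S_p$, the last label $y_p$ satisfies
$$xe^{-S_p}-\Lambda\le y_p\le xe^{-S_p},\qquad\Lambda=\sum_{j=0}^{p-1}e^{-(S_p-S_{p-j})}. \tag{11}$$

We use the following result of Aïdékon (2013; Theorem 1.1 and Corollary 3.5 in the arXiv text). Consider a non-lattice branching random walk $V$ with mean offspring above $1$ that survives almost surely. With sums over the first generation, put $Y=\sum e^{-V}$ and $\tilde Y=\sum V_+e^{-V}$. Suppose that
$$\mathbb EY=1,\qquad\mathbb E\sum Ve^{-V}=0,\qquad\mathbb E\Big[\sum V^2e^{-V}+Y\log_+^2Y+\tilde Y\log_+\tilde Y\Big]<\infty.$$
Then the minimum of generation $p$, minus $\frac32\log p$, is tight. The probability that this difference is at most $-z$ is at most $C(1+z)e^{-z}$, for all $p\ge1$ and $z\ge0$.

Apply this with $V=(c-1)(S_p-p/c)$. The steps of $S$ are standard exponential, so $\mathbb EY=\chi e^{1-1/c}/c=1$. The tilted step is exponential with mean $1/c$, so $\mathbb E\sum Ve^{-V}=0$. Since $Y,\tilde Y\le CN$, Lemma 1(d) gives the moment conditions.

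Let $M_p$ be the minimal position in generation $p$, and put
$$m_p=\frac pc+\frac{3\log p}{2(c-1)}.$$
We conclude that $M_p-m_p$ is tight and that
$$\mathbb P(M_p\le m_p-z)\le Ce^{-(c-1)z/2},\qquad z\ge0. \tag{12}$$
Moreover, $m_{D(L)}=\log L+O(1)$, and $m_p$ increases at rate at least $1/c$. By (11), $h_p(L+1)\le\mathbb P(M_p\le\log(L+1))$. This proves (ii).

### Control of the rounding

For (i), we show that $\Lambda$ is tight along a line that attains $M_p$. Fix $a>0$. For $1\le j\le p$, let $n_j$ count the individuals of generation $p-j$ at positions at most $m_p+a$.

Each of them independently has a descendant $2j$ generations later within distance $j/(2c)$, with probability at least
$$\mathbb P\big(\mathrm{Poisson}(j/2c)=2j\big)\ge e^{-j/(2c)}(4c)^{-2j}=:e^{-C_2j}.$$
Such a descendant forces $M_{p+j}\le m_{p+j}+a-j/(2c)$. By (12), for $j\ge2ca$,
$$(1-e^{-1})\,\mathbb P(n_j\ge e^{C_2j})\le C\exp\Big(-\frac{c-1}2\Big(\frac j{2c}-a\Big)\Big). \tag{13}$$

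An individual has a descendant $j$ generations later within distance $\mu j$ with probability at most $\chi^j(\mu j)^j/j!\le(e\chi\mu)^j$. Choose $\mu>0$ so that $e^{C_2+1}\chi\mu\le1/2$.

Positions increase along every line. So the probability that some line has both $S_p\le m_p+a$ and $S_p-S_{p-j}\le\mu j$ is at most $\mathbb P(n_j\ge e^{C_2j})+2^{-j}$. By (13), the sum of these bounds over $j\ge j_0$ tends to zero as $j_0\to\infty$, uniformly in $p$.

Choose $a$ and then $j_0$ large. With probability at least $1-\varepsilon/2$, some line satisfies
$$S_p\le m_p+a,\qquad\Lambda\le j_0+(1-e^{-\mu})^{-1}.$$
By (11), its label is positive once $\log(L+1)-m_p$ exceeds a constant depending on $\varepsilon$. This holds when $D(L)-p$ is a large enough constant, which proves (i). ∎

## Appendix F

We prove Theorem 4(i). Write
$$e_j(t)=1-w_{(j,H)}(t),\qquad T_j=T_{(j,1)},\qquad u_l=\frac1{l+1}\sum_{j\le l}e_j(k),$$
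so that $u_L=u(\mathcal T)$. Let $m=2qk$, which is at most $L$ for large $L$. We show that the first $m$ blocks create an error and that the remaining blocks amplify it.

### Creation of the error

Since $\kappa(r)\le r$ and all $w_s$ are nondecreasing, $w_{(j,H)}(t)\le w_{(j,1)}(t)$. So $e_j(t)=1$ if $T_j$ has no element up to $t$. Otherwise, with $\tau$ the last such element,
$$e_j(t)\ge\frac1j\sum_{i<j}e_i(\tau-1). \tag{14}$$

Call a chain of blocks $j_0<\dots<j_p\le m$ *feasible by time $t$* if there are stages $t_0<\dots<t_p\le t$ with $t_i\in T_{j_i}$. We claim that an infeasible chain has $e_{j_p}(t)\ge m^{-p}$. This is clear if $T_{j_p}$ has no element up to $t$. Otherwise $p\ge1$ and $j_0,\dots,j_{p-1}$ is infeasible by time $\tau-1$, so the claim follows from (14) by induction.

Let $\mathcal J=\{j\le m:e_j(k)<m^{-q}\}$. Every chain in $\mathcal J$ with at most $q+1$ elements is then feasible by time $k$. We show that $|\mathcal J|\le qk$.

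For $j\in\mathcal J$ and $1\le p\le q+1$, consider the chains in $\mathcal J$ that end at $j$ and have at most $p$ elements. Each has an earliest finishing stage. Let $\tau_p(j)\in T_j$ be the largest of these stages. Appending $j$ to a chain shows that
$$\tau_{p+1}(j)>\tau_p(i)\qquad\text{for }i<j\text{ in }\mathcal J\text{ and }p\le q.$$
Since $|T_j|\le q$, some $p\le q$ has $\tau_p(j)\ge\tau_{p+1}(j)$. For this $p$, the value $\tau_p(j)$ exceeds all earlier values of $\tau_p$. Each $\tau_p$ takes values in $\{1,\dots,k\}$, so it has at most $k$ such strict records. Hence $|\mathcal J|\le qk=m/2$, and
$$u_m\ge m^{-q}/3. \tag{15}$$

### Amplification of the error

Let $f(u)=F(u)-u$. Monotonicity in $t$ gives $e_l(k)\ge F(u_{l-1})$, so
$$u_l\ge u_{l-1}+\frac{f(u_{l-1})}{l+1}.$$
Suppose that $u_L\le1-\varepsilon/2$, and set $\Phi(u)=\int_u^{1-\varepsilon/2}dx/f(x)$.

By concavity, $f(x)/x$ is nonincreasing and at most $\chi-1$. On the interval from $u$ to $u+f(u)/(l+1)$, we therefore have $f\le f(u)(l+\chi)/(l+1)$. It follows that $\Phi(u_{l-1})-\Phi(u_l)\ge1/(l+\chi)$ for $m<l\le L$. Summing, and using (2) to bound $\Phi$ from above, we get
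$$\log(L/m)-C\le\Phi(u_m)\le\frac{\log(1/u_m)}{\chi-1}+C_\varepsilon.$$
With (15), this gives $L^{\chi-1}\le C'_\varepsilon(2qk)^{\chi-1+q}$. That is false when $k\le A^{-1}L^{\theta_q}$ and $A$ is large. So $u(\mathcal T)>1-\varepsilon/2$, and Theorem 1(i) completes the proof. ∎

## Appendix G

We prove Theorem 4(ii) and Theorem 5. By Theorem 1(iii), it suffices to make $u(\mathcal T)$ small.

**Lemma 3.** For a folded resnet, with $l_I=\max I$,
$$u(\mathcal T)\le\frac1L\sum_I\Big(\frac L{l_I}\Big)^\chi\sum_{j\in I}\frac{(\chi\log(l_I/j))^{p_I}}{p_I!}. \tag{16}$$

*Proof.* Fix a group $I$. Let $e_j^{(r)}$ be the value of $1-w_{(j,H)}$ after pass $r$, with $e_j^{(0)}=1$. Let $S$ be the sum of the final values in earlier groups, and put $S_j^{(r)}=S+\sum_{i\in I,\,i\le j}e_i^{(r)}$.

By (4) and (2), $e_j^{(r)}=F(S_{j-1}^{(r-1)}/j)\le\chi S_{j-1}^{(r-1)}/j$. Induction on $r$ gives
$$S_j^{(r)}\le S\prod_{i\le j}\Big(1+\frac\chi i\Big)+\sum_{i_0<\dots<i_r\le j}\ \prod_{h=1}^r\frac\chi{i_h},$$
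where all block indices lie in $I$. For fixed $i_0$, the last sum is at most $(\chi\log(j/i_0))^r/r!$. Take $j=l_I$ and $r=p_I$. The later groups multiply this contribution by at most $\prod_{l_I<i\le L}(1+\chi/i)\le(L/l_I)^\chi$. Summing over the groups proves (16). ∎

### Proof of Theorem 4(ii)

Constants here may depend on $q$. Put $R=\lceil aL^{\theta_q}\rceil$ with $a\ge1$, and $\mu=(\chi-1)/(2q)$. Every group has $q$ passes.

The first $R$ blocks are singleton groups, which contribute zero to (16). After $m\ge R$ blocks, the next group has $b=\lfloor(m/R)^{1+\mu}\rfloor$ blocks. The last group is truncated at $L$.

Since $(L/R)^{\chi-1}\le R^q$, we have $b/m\le R^{-1}(L/R)^\mu\le1$. Each $j$ in the group thus satisfies $m<j\le2m$, and
$$b\ge\tfrac12\Big(\frac j{2R}\Big)^{1+\mu},\qquad\log(l_I/j)\le R^{-1}(j/R)^\mu.$$
The first inequality bounds the number of groups by $R+1+2\sum_{j>R}(2R/j)^{1+\mu}\le CR$. The second, inserted in (16), gives
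$$u(\mathcal T)\le\chi^qL^{\chi-1}R^{-q-(\chi-1)/2}\sum_{j>R}j^{-(\chi+1)/2}\le Ca^{-(\chi-1+q)}.$$
A large constant $a$ completes the proof. ∎

### Proof of Theorem 5

Put $c'=(1+\varepsilon/2)c$ and $\lambda=\log\log L$. We use three kinds of groups.

1. The first group ends at $\lfloor L/\log^2L\rfloor$ and has $p=\lceil c'\log L\rceil$ passes.
2. The second group ends at $\lfloor L/\lambda^3\rfloor$ and has $\lceil\lambda^2\rceil$ passes.
3. The remaining groups have one pass and size $\lceil L/\sqrt{\log L}\rceil$, with the last one truncated.

There are $L+o(L)$ block copies, and the depth is $(Hc'+o(1))\log L$.

Since $p\ge\log L$,
$$\sum_{j\le L}\log^p(L/j)\le\log^pL+L\int_0^{\log L}z^pe^{-z}\,dz\le(1+\log L)\log^pL.$$
The first group therefore contributes at most $C(\log L)^{2\chi+1}L^{c'\log(e\chi/c')-1}$ to (16). The exponent of $L$ is negative, because $x\log(e\chi/x)$ decreases for $x>\chi$ and equals $1$ at $x=c$.

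The second group contributes at most $C\lambda^{3\chi}(3e\chi/\lambda)^{\lambda^2}$. The remaining groups together contribute at most $C\lambda^{3\chi+3}/\sqrt{\log L}$. All three terms tend to zero. ∎
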